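# The Dynamics of Deception: Forging Machine Unlearning with Rounding Errors Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A claim of unlearning can be audited by replaying the retraining log up to a numerical tolerance $\epsilon$. We ask whether a small tolerance makes this audit sound when the data, their order and the initialization are all fixed. For online SGD on smooth networks with $d$ Gaussian input features, near a stable equilibrium, the answer depends on the sign of one explicit eigenvalue $\Lambda$. If $\Lambda<0$, an inverse-polynomial tolerance is sound. If $\Lambda>0$, one error of size $e^{-cT/d}$ in a log of length $T$ can make the model memorize order $d/\log d$ deleted examples. Under a spectral gap condition, a polynomial-time forger does almost as well, with a log that has exactly the honest distribution. We also prove that, for either sign, a deletion followed by $d^2\,\mathrm{polylog}(1/\epsilon)$ steps can be forged exactly: an honestly distributed log on the untouched retained data ends at the original weights. Thus exponentially small noise erases an example in total variation, even when training is chaotic and all the data are public. Two-layer networks with sharp softplus activations have $\Lambda>0$ at every small learning rate.

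## 1 Introduction

A provider who is asked to delete data can support its claim of compliance with a log of the retraining run [3, 4]. Different machines round differently, so the auditor accepts any step that it can reproduce within a tolerance $\epsilon$. Dixit, Hui and Saab [1] showed that the set of fake examples passing such a test has volume polynomially small in $\epsilon$. They read this as evidence that false claims can be detected. They also asked about forgers who leave the original trajectory and return to it later, and about the relation between forging and privacy.

The underlying question is whether a small tolerance makes the audit sound. We study it in the setting most favorable to the auditor, where the forger cannot add, alter or reorder any example. Its only freedom is a ball of radius $\epsilon$ at each step. We show that the power of this freedom is decided by the training dynamics, however small the ball is.

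### 1.1 Problem Setup

An example is a pair $(\xi,x)$. The variable $\xi$ holds the label and the informative features. The vector $x\sim N(0,I_d)$ holds $d$ further features and is independent of $\xi$. The parameter is $w=(\theta,W)\in\mathbb R^p\times\mathbb R^{d\times m}$, where $W$ connects $x$ to $m$ first-layer units and $\theta$ collects all other weights. The loss is
$$f(w;\xi,x)=\ell(\theta,W^\top x;\xi)+\tfrac\lambda2\|W\|^2,\qquad\lambda\ge0 .$$
Networks of any depth with a fully connected first layer have this form. We fix $p,m,\ell,\lambda$ and the law of $\xi$, and take $d$ large. Put $n=p+dm$.

The retained examples $(\xi_t,x_t)$ are i.i.d., and the SGD map is $\Phi_t(w)=w-\frac1d\nabla f(w;\xi_t,x_t)$. A learning rate $\eta/d$ corresponds to multiplying $\ell$ and $\lambda$ by $\eta$. A *log*, or *run*, is a sequence
$$w_t=\Phi_t(w_{t-1})+e_t,\qquad 1\le t\le T,$$
from a prescribed $w_0$. We call it

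- *exact* if every $e_t$ is zero;
- *$\epsilon$-valid* if every $\|e_t\|\le\epsilon$;
- *honest* if the $e_t$ are i.i.d. $N(0,\sigma^2I_n)$, independent of the data, with $\sigma=\epsilon/(2\sqrt n)$.

Honest errors model hardware noise, and a trainer can also add them deliberately. An honest log is $\epsilon$-valid with probability at least $1-Te^{-n/2}$. A forger sees all the data before choosing its errors.

### 1.2 Related Work and Contributions

**Related Work.** Forging was introduced by Thudi et al. [4]. Most attacks replace or reorder examples [4, 8, 9], a freedom that committed data and seeds are meant to remove [10]. Fang et al. [5] spoof proofs of learning with updates that fall below the tolerance. Suliman et al. [6] find that existing data forgeries make errors far above hardware noise. Proposed defenses include a budget on the total deviation [11] and bit-exact replay [7, 12].

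The closest work is the sequel [2] to [1]. It bounds the volume of the replacement sequences that return to the original trajectory after several steps, and so limits forging by random sampling. We consider a forger who chooses its errors and replaces no data.

On the privacy side, noisy SGD forgets early examples when its steps are non-expansive [13]. General non-convex guarantees, such as [14], involve constants that are exponential in the inverse noise variance. Jagielski et al. [15] found that deterministic SGD with a known data order does not forget, and suggested nondeterminism as the cause of forgetting. Extreme sensitivity of training to one-bit changes was observed in [16].

We use several ideas from elsewhere. The summary dynamics are those of [17, 18]. Comparing two replicas to detect chaos is classical [19, 20], as is steering a chaotic system by small perturbations [21]. Hiding a message without changing a distribution is perfect steganography [25]. Section 5 adapts the entropy method for the Liouville property [22, 23]. Its conclusion resembles enhanced dissipation [24], which concerns incompressible flows in fixed dimension.

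**Our Contributions.**

1. We identify an exponent $\Lambda$ whose sign decides whether a tolerant audit is sound (Theorems 1 and 2).
2. We give an efficient, perfectly undetectable forger that keeps $d^{1-\delta}$ deleted examples, for any fixed $\delta>0$, at stretched-exponentially small tolerance (Theorem 3).
3. We prove that chaotic SGD loses its memory in total variation on the time scale $d^2\log^4(1/\epsilon)$, conditionally on all the data (Theorem 4). This gives exact multi-step forging without fake examples (Corollary 1).

To our knowledge, these are the first results of this kind for neural network training.

**Paper Organization.** Section 2 defines $\Lambda$, and Section 3 verifies our assumptions for two-layer networks. Section 4 studies the retention of deleted data. Section 5 studies exact forging. The appendices contain the remaining proofs.

### 1.3 Notation

Norms are Euclidean or Frobenius. The first column of $W$ is $W^{(1)}$, the least singular value is $s_{\min}$, and total variation distance is $\mathrm{TV}$. The projection $\Pi_W^\perp$ is onto the orthogonal complement of the columns of $W$. A superscript $+$ marks a quantity after one step. We write
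$$z=W^\top x,\qquad g=\nabla_z\ell,\qquad H=\nabla_z^2\ell,\qquad\gamma=1-\lambda/d .$$
Constants $c,C>0$ may change from line to line and never depend on $d,T,\epsilon$.

## 2 The Forging Exponent

The *summary* of $w$ is $s(w)=(\theta,Q)$, where $Q=W^\top W$. On the time scale $t/d$ it follows the vector field
$$F(\theta,Q)=\Big(-\mathbb E\nabla_\theta\ell,\;\;-2\lambda Q+\mathbb E\big[gg^\top-zg^\top-gz^\top\big]\Big),\qquad z\sim N(0,Q).$$

**Assumptions.**

- **A1. (Smoothness)** The loss $\ell$ is $\mathcal C^3$ in $(\theta,z)$. For $\theta$ in a bounded set, its derivatives of orders one to three are bounded uniformly in $(z,\xi)$.
- **A2. (Stable equilibrium)** $F$ vanishes at some $s^*=(\theta^*,Q^*)$ with $Q^*\succ0$, and all eigenvalues of $DF(s^*)$ have negative real part.
- **A3. (Nondegeneracy)** At $s^*$ we have $\mathbb E(u^\top Hv)^2>0$ for all nonzero $u,v\in\mathbb R^m$.

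Assumption A2 says that the summary, and hence the test loss, settles. The weights themselves keep moving.

**Definition 1.** With the expectation taken at the summary $s$, let
$$\mathcal L_sX=\mathbb E\big[(I-H)X(I-H)\big]-(1+2\lambda)X,\qquad X\in\mathbb R^{m\times m}.$$
The operator $\mathcal L=\mathcal L_{s^*}$ is self-adjoint. Its largest eigenvalue $\Lambda$ is the *forging exponent*. Its largest eigenvalue on antisymmetric matrices is $\Lambda_a$, with $\Lambda_a=-\infty$ if $m=1$.

**Lemma 1.** *There is $P\succ0$ with $\mathcal LP=\Lambda P$.*

*Proof.* The operator preserves symmetric and antisymmetric matrices. So it has a Hermitian top eigenvector $X$ that is real or purely imaginary. In an eigenbasis of $X$, with eigenvalues $\mu_i$ and with $G=I-H$, we have $\operatorname{tr}(XGXG)=\sum\mu_i\mu_j|G_{ij}|^2$. Hence the real matrix $P=|X|\succeq0$ also maximizes the Rayleigh quotient. If $Pv=0$, then $0=v^\top(\mathcal LP)v=\mathbb E\|P^{1/2}Hv\|^2$, and A3 gives $v=0$. ∎

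**Remark 1 (The two signs).** If $0\preceq H\preceq2I$ and $\lambda>0$, then $\Lambda\le-2\lambda$. This is the convex small-step regime, as in [1, Theorem 1]. On the other hand, Stein's identity and $F(s^*)=0$ give $\mathcal LQ^*=\mathbb E[HQ^*H-gg^\top]$. If $\ell$ is even in $z$, pairing this with $P$ and applying the Gaussian Poincaré inequality gives $\Lambda>0$. The inequality is strict because $g$ is bounded and nonconstant.

By A2 there is an inner product for which
$$\langle F(s)-F(s'),s-s'\rangle_*\le-c|s-s'|_*^2\tag{2.1}$$
near $s^*$. Fix a sufficiently small $\alpha>0$. Let $\mathcal N$ and $\mathcal N'$ be the sets of $w$ with $|s(w)-s^*|_*$ at most $\alpha$ and $2\alpha$, respectively.

**From now on A1–A3 hold, $d$ is large, $0<\epsilon\le d^{-2}$, logs start in $\mathcal N$, and their length is at most $e^{cd}$.** A run whose initial summary lies in the basin of $s^*$ reaches $\mathcal N$ in $O(d)$ steps with high probability [18], and the results apply from that time on.

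## 3 Case Study: Two-Layer Networks

Let $\xi=(\bar x,y)$ take finitely many values, with $y=\pm1$. The preactivations are $h=\theta^\top\bar x+z\in\mathbb R^m$. The output is $\varphi=\sum_jc_j\rho_\tau(h_j)$, with fixed $c_j\ne0$ and softplus activation $\rho_\tau(h)=\tau\log(1+e^{h/\tau})$. We let $\rho_0$ be the ReLU. Training with logistic loss, learning rate $\eta/d$ and weight decay $\lambda_0>0$ corresponds to
$$\ell=\eta\Big[\log(1+e^{-y\varphi})+\tfrac{\lambda_0}2\|\theta\|^2\Big],\qquad\lambda=\eta\lambda_0 .$$
Let $\mathcal R(\theta)$ be the expectation of the bracket at $z=0$ and $\tau=0$.

**Proposition 1.** *Suppose that $\mathcal R$ has a critical point $\theta_0$ at which no preactivation vanishes and the activation patterns $(\mathbf 1_{h_j>0})_{j\le m}$ span $\mathbb R^m$. Then for every sufficiently small $\eta>0$ and all $0<\tau<\tau_0(\eta)$, assumptions A1–A3 hold, $\Lambda>0$ and $\Lambda_a<\Lambda/2$.*

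The proof is in Appendix E.

For an instance of any width, let $\bar x$ take nonzero values $\bar x_1,\dots,\bar x_m$ with pairwise negative inner products and labels $\operatorname{sign}c_j$. If the $j$-th column of $\theta$ is $\alpha_j\bar x_j$ with $\alpha_j>0$, then unit $j$ is active only on $\bar x_j$. The critical point equations become
$$\lambda_0\alpha_j\big(1+e^{|c_j|\alpha_j\|\bar x_j\|^2}\big)=|c_j|\,\mathbb P(\bar x=\bar x_j),$$
and each has a positive solution. The test error at equilibrium tends to zero with $\eta$ and $\tau$. So a positive exponent is compatible with successful learning.

## 4 Retaining Deleted Data

When the exponent is negative, the audit works as intended.

**Theorem 1 (Soundness).** *Let $\Lambda<0$ and $\epsilon\le d^{-5}/T$. With probability at least $1-C/d$ over the data, every $\epsilon$-valid log stays within distance $2d^2\sqrt T\,\epsilon$ of the exact run.*

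Now let $x_1^*,\dots,x_k^*$ be the Gaussian features of $k$ deleted examples. Let $y_1,\dots,y_k\in\{\pm1\}$ be their labels, or any other fixed signs. The $x_i^*$ are i.i.d. and independent of the retained data.

**Definition 2.** A log *retains* the deleted examples *with margin $M$* if $y_i\langle W_T^{(1)},x_i^*\rangle\ge M$ for all $i\le k$.

After honest retraining, these inner products are centered Gaussians of bounded variance, given the model. With a large margin, a single preactivation identifies every deleted example and reveals its label.

**Theorem 2 (Retention).** *Let $\Lambda>0$, $T\ge Cd\log(1/\epsilon)$ and $k\le cd/\log d$. With probability at least $1-1/d$, some $\epsilon$-valid log retains the deleted examples with margin $c\sqrt{d/k}$. This log is exact at every step but the first.*

Since only one error is used, a budget on the total deviation does not help. The proof searches over exponentially many candidates, using the following lemma.

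**Lemma 2 (Separation).** *Let $\Lambda>0$. There is a constant $\rho>0$ with the following property. Consider two runs on the same data, from any states in $\mathcal N'$, and put $Y_t=\Pi^\perp_{W_t}W_t'$. Suppose that either*

- *both runs are exact, $\|Y_0\|\ge\delta$ for some $\delta\le1/2$, and $t\ge Cd\log(1/\delta)$; or*
- *both are honest, with independent errors, and $t\ge Cd\log(1/\epsilon)$.*

*Then the probability that both stay in $\mathcal N'$ and $s_{\min}(Y_t)<\rho$ is at most $te^{-cd}$.*

The next theorem replaces the search by linear algebra. Its gap condition is empty for $m=1$ and holds for the networks of Section 3.

**Theorem 3 (Efficient, undetectable retention).** *Let $\Lambda>0$ and $\Lambda_a<\Lambda/2$. Fix $\nu\in(0,1/20)$, and suppose that*
$$\epsilon\ge e^{-d^\nu},\qquad Cd\log(1/\epsilon)\le T\le e^{d^\nu},\qquad k\le d^{1-20\nu}.$$
*There is a forger that uses two training runs, one Jacobian and one singular value decomposition, such that:*

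1. *the retained data and the forged log have exactly the joint law of the retained data and an honest log;*
2. *with probability $1-o(1)$, the log is $\epsilon$-valid and retains the deleted examples with margin $d^\nu$.*

*Proof sketch.* The vector $\hat x=k^{-1/2}\sum_iy_ix_i^*$ is standard Gaussian. Write the Jacobian of the last $\Theta(d\log(1/\epsilon))$ steps as $J=(JJ^\top)^{1/2}O$, with $O$ orthogonal, and report $\sigma O^\top\hat x$ as a rounding error. This vector has the honest law. Its effect along $\hat x$ is about $\sigma$ times the nuclear norm of $J$, which we show is nearly as large as possible. ∎

By the first item, an auditor who does not hold the deleted data has no test for this forgery. Lemma 2 is proved in Appendix B, and Theorems 1–3 in Appendix C.

## 5 Exact Multi-Step Forging

We now ask the forger to end at the original weights. If $\Lambda>0$, Lemma 2 shows that runs on the same data repel each other and stay a constant distance apart. Nevertheless their laws merge.

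**Theorem 4 (Loss of memory).** *Let $\Lambda>0$ and $T_0=C_0d^2\log^4(1/\epsilon)$, where $C_0$ is a large constant. Let $\mu(w)$ be the law of the endpoint of an honest $T$-step run from $w$, conditionally on the data. For all $w,w'\in\mathcal N$,*
$$\mathbb E\,\mathrm{TV}\big(\mu(w),\mu(w')\big)\le3e^{-T/T_0}+e^{-cd}.$$

*Proof sketch.* The endpoint carries only $O(d\log(1/\epsilon))$ bits about the earlier errors. So in some block of steps the errors have almost no influence on its law. By Lemma 2, those same errors move the weights by a constant distance. Some distant pairs of states therefore have nearly the same future. Lemma 3 extends this to all pairs with equal summaries, and summaries contract by A2. ∎

The orthogonal group acts by $O(\theta,W)=(\theta,OW)$. Its orbits are the level sets of $s$.

**Lemma 3.** *Let $D$ be a pseudometric invariant under this action. If $w,\hat w\in\mathcal N'$ and $s_{\min}(\Pi^\perp_{\hat W}W)\ge\rho$, then the orbit of $w$ has $D$-diameter at most $C\,D(w,\hat w)$.*

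*Proof.* Put $Y=\Pi^\perp_{\hat W}W$ and $S=Y^\top Y$. Choose a constant integer $N$ so large that $\phi=\pi/(2N)$ satisfies $(1-\cos\phi)Q\preceq S$. Let $\Gamma=S-(1-\cos\phi)Q$. Since $S\pm\Gamma\succeq0$ and $d\ge3m$, there is $Y_1$ orthogonal to $\hat W$ with $Y_1^\top Y_1=S$ and $Y^\top Y_1=\Gamma$.

Let $W_1=W-Y+Y_1$ and $w_1=(\theta,W_1)$. The pairs $(\hat W,W)$ and $(\hat W,W_1)$ have the same Gram matrix, so $D(w,w_1)\le2D(w,\hat w)$. Also $W^\top W_1=Q\cos\phi$. By invariance, the same bound holds for every pair in the orbit with this cross product.

Given two points $W_a,W_b$ of the orbit, choose a third point $W_c$ orthogonal to both. The points $W_a\cos j\phi+W_c\sin j\phi$ join $W_a$ to $W_c$ in $N$ such moves, and the same holds for $W_b$. ∎

**Corollary 1 (Exact forging).** *Let $\Lambda\ne0$, and train honestly from a state with $|s(w_0)-s^*|_*\le\alpha/2$. Delete one example, or any number of examples if $\Lambda>0$, at fixed positions. Suppose that at least $Cd^2\log^4(1/\epsilon)\log d$ steps follow the last of them.*

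1. *Conditionally on all the data, the laws of the original model and of the honestly retrained model have expected total variation distance at most $C/d$.*
2. *A forger can produce a log on the retained data that has exactly the honest law. With probability at least $1-C/d$, this log is $\epsilon$-valid and ends exactly at the original weights.*

Theorem 4 and Corollary 1 are proved in Appendix D.

**Remark 2 (Privacy).** The first item says that keeping the model is already a form of certified unlearning, on average over the data. This holds against an observer who knows every example and its position. An auditor who stores the original run, as in [2], can see that the new log returns to it. Such a return does not show that the model carries information about the deleted example.

**Remark 3 (A logarithm is necessary).** Let $\Lambda>0$, and take two states with $\|Y_0\|\ge c$. For $Cd\le T\le cd\log(1/\epsilon)$, their exact runs end at least $\rho$ apart, by Lemma 2. By Lemma 5(c) below, each honest run has mean squared distance at most $T\epsilon^2e^{CT/d}=o(1)$ from the corresponding exact run. So the distance in Theorem 4 is still $1-o(1)$ at these times.

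## 6 Conclusions and Future Work

In the model studied here, the sign of the forging exponent decides whether a replay audit is sound. When it is positive, each additional digit of precision delays the forger by only $O(d)$ steps. This supports bit-exact replay, or an audit in which the trainer cannot predict future examples.

Several questions remain open. The forger in Corollary 1 is not known to be efficient when $\Lambda>0$. The true memory time lies between $d\log(1/\epsilon)$ and $d^2\log^4(1/\epsilon)$. We have not treated $\Lambda=0$, growing width or repeated epochs. Our proofs also use real arithmetic and the rotational symmetry of $x$.

## Appendix A. Preliminary Estimates

We compose $\ell$ with a smooth bounded map of $\theta$ that is the identity on a large ball, so that the bounds in A1 hold globally. By Lemma 4, this changes each probability below by at most $e^{-cd}$.

An exact step gives $W^+=\gamma W-xg^\top/d$, and hence
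$$Q^+=\gamma^2Q-\frac\gamma d(zg^\top+gz^\top)+\frac{\|x\|^2}{d^2}gg^\top .\tag{A.1}$$
Since $\mathbb E[\|x\|^2\mid z]=d-m+z^\top Q^{-1}z$, we get
$$\mathbb E[s^+-s]=F(s)/d+F_1(s)/d^2,\tag{A.2}$$
where $F_1$ is Lipschitz near $s^*$ and independent of $d$.

**Lemma 4 (Tracking).** *Consider a run from $\mathcal N$ whose errors are honest, or have norm at most $\epsilon$ and do not depend on future data. Let $d^{-1/2}\le a\le\alpha$. With probability at least $1-CTe^{-cda^2}$,*
$$|s_t-s^*|_*\le e^{-ct/d}|s_0-s^*|_*+a\qquad\text{for all }t\le T.$$

*Proof.* Discard the event that some $\|x_t\|^2>2d$ or some $\|e_t\|>\epsilon$. Until the run leaves $\mathcal N'$,
$$s_{t+1}=s_t+(F(s_t)+M_{t+1})/d+O(d^{-2}),$$
where the $M_t$ are uniformly subexponential martingale differences. Put $N_0=0$ and $N_{t+1}=(1-1/d)N_t+M_{t+1}/d$.

For any small constant $c'$, Bernstein's inequality gives $|N_t|_*\le c'a$ for all $t$, with the stated probability. By (2.1), the sequence $\tilde s_t=s_t-N_t$ satisfies
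$$|\tilde s_{t+1}-s^*|_*\le(1-c/d)|\tilde s_t-s^*|_*+Cc'a/d .$$
Iterating proves the bound, which also shows that the run does not leave $\mathcal N'$. ∎

For a vector $v=(\vartheta,V)\in\mathbb R^p\times\mathbb R^{d\times m}$ based at $w$, put
$$\Sigma=V^\top V,\qquad \Gamma=W^\top V,\qquad b=(\vartheta,\Gamma).$$

**Lemma 5 (One step).** *Let $w\in\mathcal N'$, let $w^+$ be the next state of an exact or honest run, and let $v^+=D\Phi(w)v$.*

*(a) There are linear maps $\mathcal M_s$, Lipschitz in $s$ and independent of $d$, such that*
$$\mathbb E[b^+-b]=\frac{\mathcal M_sb}d+O\Big(\frac{\|v\|}{d^2}\Big),\qquad\mathbb E[\Sigma^+-\Sigma]=\frac{\mathcal L_s\Sigma+O(\|b\|^2)}d+O\Big(\frac{\|v\|^2}{d^2}\Big).$$
*The two increments have $L^q$ norms at most $C_q\|v\|/d$ and $C_q\|v\|^2/d$. The eigenvalues of $\mathcal M=\mathcal M_{s^*}$ are those of $DF(s^*)$ and those of $\mathcal L$ on antisymmetric matrices.*

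*(b) Fix $\Lambda'$ larger than $\Lambda$ and than twice the real part of each eigenvalue of $\mathcal M$. For small $\alpha$, there are quadratic forms $\mathcal V_w(v)\ge c\|v\|^2$, bounded by $C\|v\|^2$ on $\mathcal N'$, with the following property. For every $\delta\in\mathbb R^n$, the remainder $R=\Phi(w+\delta)-\Phi(w)-D\Phi(w)\delta$ satisfies*
$$\mathbb E\,\mathcal V_{w^+}(v^++R)\le(1+\Lambda'/d)\mathcal V_w(v)+C\big(\|v\|\|\delta\|^2+\|\delta\|^4\big)/d .$$

*(c) For all $w,\delta\in\mathbb R^n$, we have $\mathbb E\|\Phi(w+\delta)-\Phi(w)\|^2\le(1+C/d)\|\delta\|^2$.*

*Proof.* (a) Let $a=V^\top x$ and $u=Ha+\ell_{z\theta}\vartheta$. Then $V^+=\gamma V-xu^\top/d$ and $\vartheta^+=\vartheta-(\ell_{\theta\theta}\vartheta+\ell_{\theta z}a)/d$. For an exact step,
$$\Sigma^+=\gamma^2\Sigma-\frac\gamma d(au^\top+ua^\top)+\frac{\|x\|^2}{d^2}uu^\top,\qquad\Gamma^+=\gamma^2\Gamma-\frac\gamma d(zu^\top+ga^\top)+\frac{\|x\|^2}{d^2}gu^\top .$$
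An honest error adds to $\Gamma^+$ a centered term of order $\epsilon\|v\|$. The moment bounds follow.

The factors multiplying $\|x\|^2$ depend on at most $2m$ orthonormal coordinates of $x$. So replacing $\|x\|^2$ by $d$ changes the means only by the stated errors. Next write $a=\Gamma^\top Q^{-1}z+a_\perp$, where $a_\perp\sim N(0,\Sigma-\Gamma^\top Q^{-1}\Gamma)$ is independent of $(z,\xi)$. Terms linear in $a_\perp$ have mean zero. This gives both drift formulas.

The map $b\mapsto(\vartheta,\Gamma+\Gamma^\top)$ gives the derivative of $s$ along $v$. Differentiating (A.2) shows that it intertwines $\mathcal M$ with $DF(s^*)$. On its kernel, $\vartheta=0$ and $\Gamma$ is antisymmetric. There, the identity $\mathbb E[a_j\psi(z)]=\sum_i\Gamma_{ij}\mathbb E\partial_i\psi$ yields
$$\mathbb E[ga^\top]=(\mathbb EH)\Gamma,\qquad\mathbb E[zu^\top]=\Gamma\,\mathbb EH,\qquad\mathbb E[gu^\top]=\mathbb E[H\Gamma H].$$
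The third derivatives of $\ell$ cancel by antisymmetry. Thus $\mathcal M$ acts as $\mathcal L$ on the kernel.

(b) Choose $\Lambda''\in(\Lambda,\Lambda')$ and an inner product with $2\langle b,\mathcal Mb\rangle_\circ\le\Lambda''|b|_\circ^2$. Put $\mathcal V_w(v)=\operatorname{tr}(P\Sigma)+K|b|_\circ^2$. By (a), $d$ times its drift is at most
$$\Lambda\operatorname{tr}(P\Sigma)+C\|b\|^2+K\Lambda''|b|_\circ^2+C_K(\alpha+1/d)\|v\|^2 .$$
This is at most $\Lambda'\mathcal V_w(v)$ if we take $K$ large and then $\alpha$ small.

The remainder has the form $R=(r_1,xr_2^\top)/d$, where $r_1,r_2$ have $L^q$ norms at most $C_q\|\delta\|^2$. The vectors $(V^+)^\top x$ and $(W^+)^\top x$ have $L^q$ norms at most $C_q\|v\|$ and $C_q$. So the cross term has mean $O(\|v\|\|\delta\|^2/d)$, and $\mathbb E\mathcal V_{w^+}(R)=O(\|\delta\|^4/d)$.

(c) Apart from weight decay, one step changes $\delta=(\delta_\theta,\delta_W)$ by $(r_1,xr_2^\top)/d$, with $\|r_i\|\le C(\|\delta_\theta\|+\|\delta_W^\top x\|)$. Expand the square. ∎

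## Appendix B. Proof of Lemma 2

We stop both runs when either leaves $\mathcal N'$. Write $W'=WB+Y$, where $B$ is bounded. Put $S=Y^\top Y$, $U=\operatorname{tr}(PS)$ and $|a|_P^2=a^\top Pa$.

**Step 1: the gradient step.** Let $a=Y^\top x$. It has law $N(0,S)$ and is independent of $(z,\xi)$. Let
$$u=g(\theta',B^\top z+a;\xi)-B^\top g(\theta,z;\xi),\qquad Z=\gamma Y-xu^\top/d .$$
Then $W'^+=W^+B+Z$, so $Y^+=\Pi^\perp_{W^+}Z$. For every $v\in\mathbb R^m$,
$$\|Zv\|^2=\gamma^2\|Yv\|^2-\frac{2\gamma}d(a\cdot v)(u\cdot v)+\frac{\|x\|^2}{d^2}(u\cdot v)^2,$$
$$d\,(W^+)^\top Zv=\Big(\frac{\|x\|^2}dg-\gamma z\Big)(u\cdot v)-\gamma g\,(a\cdot v).$$

For a small constant $\kappa$, let $\mathcal G$ be the event that $\|z\|^2\le\kappa d$, $\|a\|^2\le\kappa dU$ and $|\|x\|^2/d-1|\le\kappa$. It fails with probability at most $e^{-cd}$. On $\mathcal G$ we have $Q^+\succeq cI$, so the projection removes at most $C\kappa[(u\cdot v)^2+(a\cdot v)^2]/d$ from $\|Zv\|^2$. Completing the square gives
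$$d\big(\|Y^+v\|^2-\|Yv\|^2\big)\ge-2\lambda\|Yv\|^2-(1+C\kappa)(a\cdot v)^2+(1-C\kappa)\big((u-a)\cdot v\big)^2.\tag{B.1}$$
Sum over the columns $v$ of $P^{1/2}$. For any truncation level $M$, we get $U^+\ge U(1+X/d)$ on $\mathcal G$, where
$$X=-2\lambda-(1+C\kappa)\frac{|a|_P^2}U+(1-C\kappa)\min\Big\{\frac{|u-a|_P^2}U,M\Big\}.$$

Taylor expansion in $a$ gives $u-a=u_0+(\tilde H-I)a+O(\|a\|^2)$. Here $u_0$ and $\tilde H=H(\theta',B^\top z;\xi)$ depend only on $(z,\xi)$, and $B^\top z\sim N(0,Q'-S)$.

Anderson's inequality [26] says that translating a centered Gaussian vector cannot increase the probability of a symmetric convex set. So, once the quadratic remainder is dropped, removing $u_0$ can only lower the expected minimum. Therefore
$$\mathbb EX\ge\frac{\operatorname{tr}\big(P\mathcal L_{(\theta',Q'-S)}S\big)}U-C\big(\kappa+M^{-1}+\sqrt{MU}\big).$$
By Lemma 1, the first term is $\Lambda-O(\alpha+U)$. Choose $M$ large, and then $\kappa$, $\alpha$ and a threshold $U_*$ small. Then $\mathbb EX\ge\Lambda/2$ whenever $U\le U_*$.

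On $\mathcal G$ we have $|X|\le C\kappa d$, so $d\log(1+X/d)\ge X-C\kappa|X|$. For small $\kappa$, the right side has mean at least $\Lambda/4$ and is uniformly subexponential. Hence, for a small constant $\beta\le1/8$,
$$\mathbb E\big[(U^+)^{-\beta d};\mathcal G\big]\le(1-c)U^{-\beta d}+(U_*/2)^{-\beta d}.\tag{B.2}$$
The last term covers the case $U>U_*$, in which $U^+\ge U_*/2$ on $\mathcal G$.

**Step 2: the errors.** Keep the notation $W,B,Y,U$ for the state after the gradient step, and add independent honest errors $E,E'$ to $W,W'$. The new transverse part is $\Pi^\perp_{W+E}(Y+N)$, where $N=E'-EB$ has i.i.d. Gaussian rows. If $\|E\|\le\epsilon$, the new value of $U$ is at least
$$(1-C\epsilon^2)\|(Y+N)P^{1/2}\|^2-C\|W^\top N\|^2 .$$

Write $N=N_1+N_2$, where $N_2$ is the projection onto a $\lfloor d/2\rfloor$-dimensional subspace orthogonal to $Y$. Except with probability $e^{-cd}$, the contribution of $N_2$ is at least $c\sigma^2d$ and exceeds the last term. The new value is then at least $(1-C\epsilon^2)\|(Y+N_1)P^{1/2}\|^2$.

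Direct differentiation shows that $\|y\|^{-q}$ is superharmonic for a Brownian motion with covariance $\Theta$ whenever $(q+2)\|\Theta\|_{\rm op}\le\operatorname{tr}\Theta$. The covariance of $N_1P^{1/2}$ has $\operatorname{tr}\Theta/\|\Theta\|_{\rm op}\ge d/2$. Therefore
$$\mathbb E\|(Y+N_1)P^{1/2}\|^{-2\beta d}\le U^{-\beta d}.$$
So the errors multiply the right side of (B.2) by only $1+O(d\epsilon^2)$.

In the honest case, the first error $E'$ makes $\|Y_1\|\ge c\epsilon$, except with probability $e^{-cd}$. In both cases we now iterate (B.2) and apply Markov's inequality. For $t$ as in the lemma, $U\ge U_*/4$ throughout the last $d$ steps, except with probability $te^{-cd}$.

**Step 3: full rank.** Fix a unit vector $v$ and put $q=\|Yv\|^2$. An error changes $q$ by at most $C\epsilon$, so (B.1) gives
$$q^+\ge(1-\chi/d)\,q+\frac{(u\cdot v)^2}{4d}-C\epsilon .\tag{B.3}$$
Here $\chi=2\lambda+3(a\cdot v)^2/q$, with $0/0=0$, is uniformly subexponential.

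Moreover,
$$\mathbb E(u\cdot v)^2\ge\mathbb E\operatorname{Var}\big(v\cdot g(\theta',z_0+a;\xi)\mid z_0,\xi\big),\qquad z_0\sim N(0,Q'-S).$$
The right side is continuous in $(v,S,s')$. At $s'=s^*$, it can vanish only if $v^\top HS=0$ almost surely, which A3 excludes for $S\neq0$. By compactness it is at least $c$ when $U\ge U_*/4$ and $\alpha$ is small.

Consider the last $d$ steps, and recall that $u$ is bounded. Except with probability $e^{-cd}$, the inequalities of Azuma and Bernstein give $\sum(u\cdot v)^2\ge cd$, $\sum\chi\le Cd$ and $\max\chi\le d/2$. Iterating (B.3) gives $q_t\ge c-Cd\epsilon$. Since $Y_t$ is bounded, a union bound over a finite net of vectors $v$ completes the proof. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 1

Since $\Lambda_a\le\Lambda<0$, Lemma 5(b) applies with some $\Lambda'<0$. Let $J_{j,t}$ be the Jacobian of the exact run from time $j$ to time $t$. Sum Lemma 5(b), with $\delta=0$, over an orthonormal basis. On the event that the run stays in $\mathcal N'$, this gives $\mathbb E\|J_{j,t}\|^2\le Cde^{-c(t-j)/d}$.

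Hence $\sum_{j\le t}\|J_{j,t}\|$ has $L^2$ norm at most $Cd^{3/2}$ on that event. With probability $1-C/d$, all these sums are at most $A=d^2\sqrt T$, and all $\|x_t\|^2\le2d$.

The deviation of any valid log from the exact run is
$$\delta_t=\sum_{j\le t}J_{j,t}(e_j+R_j),\qquad\|R_j\|\le C\sqrt d\,\|\delta_{j-1}\|^2 .$$
If $\|\delta_{j-1}\|\le2A\epsilon$, then $\|R_j\|\le\epsilon$, because $\epsilon\le d^{-5}/T$. Induction gives $\|\delta_t\|\le2A\epsilon$. ∎

### C.2 Proof of Theorem 2

Let $\hat x=k^{-1/2}\sum_iy_ix_i^*$. The Gaussian vectors $y_ix_i^*-\hat x/\sqrt k$ are independent of $\hat x$. Suppose that a log ends in $\mathcal N'$ and depends on the deleted data only through $\hat x$. Then, except with probability $d^{-2}$,
$$y_i\langle W_T^{(1)},x_i^*\rangle\ge\langle W_T^{(1)},\hat x\rangle/\sqrt k-C\sqrt{\log d}\qquad\text{for all }i.\tag{C.1}$$

Take one exact step. Choose $N=\lfloor e^{c_1d}\rfloor$ unit vectors $u_j$ orthogonal to the columns of $W_1$, with $|\langle u_i,u_j\rangle|\le1/2$ for $i\neq j$. Candidate $j$ adds $\epsilon u_j$ to $W_1^{(1)}$ and then continues exactly. Every pair of candidates starts with $\|Y\|\ge\epsilon/2$.

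For small $c_1$, Lemmas 2 and 4 allow a union bound over all pairs. So, except with probability $e^{-cd}$, the $N$ final columns $W_T^{(1)}$ are bounded and pairwise at least $\rho$ apart.

They are independent of $\hat x$. By Sudakov's inequality [27], their largest inner product with $\hat x$ has mean at least $c\rho\sqrt{\log N}$. By Gaussian concentration it is at least $c\sqrt d$, except with probability $e^{-cd}$. Select the maximizing candidate and apply (C.1). ∎

### C.3 Proof of Theorem 3

**The forger.** Put $G_t=(1+\Lambda/d)^t$ and $r_t=\sigma\sqrt{dG_t}$. Let $K$ be the first $t$ with $r_t\ge d^{-5\nu}$. Then $K\le Cd^{1+\nu}$, and the lower bound on $T$ ensures that $T-K\ge Cd\log d$.

Draw honest errors for all steps, but set the $W^{(1)}$-component of $e_{T-K}$ to zero. Call the result the reference run. Along it, compute
$$J=\frac{\partial W_T^{(1)}}{\partial W_{T-K}^{(1)}}=(JJ^\top)^{1/2}O,\qquad O\text{ orthogonal}.$$
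Replace the zero component by $e^*=\sigma O^\top\hat x$, and rerun with all other errors unchanged.

Given the retained data and the other errors, $e^*$ has law $N(0,\sigma^2I_d)$. It is therefore independent of them, which proves the first item. This also lets us treat $e^*$ as known at time $T-K$. We count time from there in the rest of the proof.

**Step 1: tangent vectors.** By Lemma 4, we may assume that the reference run has $|s_t-s^*|_*\le2d^{-1/2+\nu}$ for $0\le t\le K$. Let $v_0$ be a unit vector, known at time $0$, with $\|b_0\|\le d^{-1/2+\nu}$. Propagate it by $D\Phi$. We claim that, except with probability $d^{-10}$, for all $t\le K$,
$$\|b_t\|\le d^{-1/2+2\nu}G_t^{1/2},\qquad\|\Sigma_t-(I+\mathcal L/d)^t\Sigma_0\|\le d^{-1/2+3\nu}G_t .\tag{C.2}$$

Stop at the first violation of (C.2) or of the bound on $s_t$. Before that time, $\|v_t\|^2\le CG_t$. The operators $(I+\mathcal L/d)^t/G_t$ are bounded. By the gap condition and Lemma 5(a), so are the operators $(I+\mathcal M/d)^t/G_t^{1/2}$.

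Apply variation of constants to the recursions of Lemma 5(a), normalized by $G_t^{1/2}$ and $G_t$. The drift errors sum to $O(d^{-1+4\nu})$ for $b$, and to $O(d^{-1/2+2\nu})$ for $\Sigma$. By Burkholder's inequality, the martingale terms have $L^q$ norm at most $C_q\sqrt K/d\le C_qd^{-1/2+\nu/2}$. Taking $q$ large, they are at most $d^{-1/2+\nu}$ for all $t$, except with probability $d^{-10}$. These bounds are strictly better than (C.2), which proves the claim.

**Step 2: the nuclear norm.** Let $\Pi=\Pi^\perp_{W_0}$, and let $(u_j)$ be an orthonormal basis of its range. Apply (C.2) to each $u_j$ and each $(u_i\pm u_j)/\sqrt2$, placed in the first column. All these vectors have $b_0=0$ and $\Sigma_0=E_{11}$, the first matrix unit. Also,
$$\langle E_{11},(I+\mathcal L/d)^KE_{11}\rangle\ge G_KP_{11}^2/\|P\|^2 .$$
So the Gram matrix of the vectors $Ju_j/\sqrt{G_K}$ has diagonal entries in $[c,C]$. By polarization, its other entries are at most $d^{-1/2+3\nu}$ in absolute value.

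Let $\mu_j$ be the singular values of $J\Pi/\sqrt{G_K}$. Then $cd\le\sum\mu_j^2\le Cd$ and $\sum\mu_j^4\le Cd^{1+6\nu}$. Hölder's inequality gives
$$\sum\mu_j\ge\Big(\sum\mu_j^2\Big)^{3/2}\Big(\sum\mu_j^4\Big)^{-1/2}\ge cd^{1-3\nu}.$$
The square root is operator monotone. Hence, by Chebyshev's inequality, with probability $1-o(1)$,
$$\langle Je^*,\hat x\rangle=\sigma\hat x^\top(JJ^\top)^{1/2}\hat x\ge\sigma\hat x^\top(J\Pi J^\top)^{1/2}\hat x\ge cd^{1/2-8\nu}.\tag{C.3}$$

**Step 3: the nonlinear error.** Let $\delta_t$ be the forged run minus the reference run. Let $v_t$ be the tangent vector with $v_0=\delta_0$, and put $\pi_t=\delta_t-v_t$. With probability $1-o(1)$, the normalized vector $v_0/\|v_0\|$ meets the hypothesis of Step 1, and $\|v_t\|\le Cr_t$ for all $t$.

Let $t^*$ be the first time at which this bound fails, the reference run leaves $\mathcal N'$, or $\|\pi_t\|>r_t$. Before $t^*$ we have $\|\delta_t\|\le Cr_t$. Since $\pi^+=D\Phi\,\pi+R$, Lemma 5(b) with $\Lambda'=5\Lambda/4$ and Young's inequality give, conditionally on the past,
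$$\mathbb E\,\mathcal V(\pi_{t+1})\le\Big(1+\frac{3\Lambda}{2d}\Big)\mathcal V(\pi_t)+\frac{Cr_t^4}d .$$
The source $r_t^4$ grows at the faster rate $2\Lambda/d$. So $\mathbb E[\mathcal V(\pi_t);t\le t^*]\le Cr_t^4$.

It follows that $Z_t=\mathcal V(\pi_{t\wedge t^*})/r_{t\wedge t^*}^2$ has expected increments at most $Cr_t^2/d$. Thus $\mathbb EZ_K\le Cr_K^2$. With probability $1-o(1)$, we have $Z_K\le r_K^2d^{2\nu}=o(1)$. Then $\pi$ does not trigger the stopping time, and $\|\pi_K\|\le Cr_K^2d^\nu\le Cd^{-9\nu}$.

**Conclusion.** The reference run is independent of $\hat x$, so it contributes $O(\log d)$ to $\langle W_T^{(1)},\hat x\rangle$. The error $\pi_K$ contributes $O(d^{1/2-9\nu})$. By (C.3), the total is at least $cd^{1/2-8\nu}$. Now (C.1) gives a margin of at least $cd^{2\nu}-C\sqrt{\log d}\ge d^\nu$. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 4

The bound is trivial for $T<T_0$. We first treat the horizon $T_0$. Put $L=\log(1/\epsilon)$ and $K=d\lceil C_1L\rceil$, where $C_1$ is a large constant chosen before $C_0$.

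Let $\mu_t(w)$ be the law of $w_{T_0}$ given the data and $w_t=w$. Define
$$D_t(w,w')=\mathbb E\,\mathrm{TV}\big(\mu_t(w),\mu_t(w')\big).$$
This is a pseudometric. It is invariant under the orthogonal group, because the $x_t$ and the errors are isotropic. Convexity of total variation gives
$$D_t(w,w')\le\mathbb E\,D_{t+1}\big(\Phi_{t+1}(w)+e_{t+1},\,\Phi_{t+1}(w')+e_{t+1}\big).\tag{D.1}$$
Comparing the two Gaussian laws after one step, and using Lemma 5(c), gives
$$D_t(w,w')\le C\|w-w'\|/\sigma\qquad(t<T_0).\tag{D.2}$$

**Step 1: a block of errors with little influence.** Let $(w_t)$ be an honest run from $w$. Let $\mathcal H_t$ be the differential entropy of $w_{T_0}$ given $w_t$ and the data. By the Markov property, for $t\le j<T_0$,
$$\mathcal H_t-\mathcal H_j=\mathbb E\,\mathrm{KL}\big(\mu_j(w_j)\,\|\,\mu_t(w_t)\big)\ge0 .$$

We have $\mathcal H_{T_0-1}=\frac n2\log(2\pi e\sigma^2)$. Bounded gradients give $\mathbb E\|w_{T_0}\|^2\le CT_0^2$, so $\mathcal H_0\le\frac n2\log(CT_0^2/n)$. The total decrease is therefore at most $CdL$.

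There are at least $T_0/(4K)$ consecutive blocks of length $2K$ before time $T_0$. On one of them, say $[t,t+2K]$, the decrease is at most
$$\omega^2:=CKdL/T_0\le C/(C_0L^2).$$
By Pinsker's inequality, $\mathbb E\,\mathrm{TV}(\mu_j(w_j),\mu_t(w_t))\le\omega$ for all $j$ in this block.

**Step 2: orbits have small diameter.** Let $\hat w$ be an honest run that agrees with $(w_j)$ until time $t$ and has independent errors afterwards. Both $\mu_j(w_j)$ and $\mu_j(\hat w_j)$ are close to $\mu_t(w_t)$. The pair $(w_j,\hat w_j)$ is independent of the data after time $j$. Hence $\mathbb ED_j(w_j,\hat w_j)\le2\omega$.

Let $\Delta_j(s)$ be the $D_j$-diameter of the orbit with summary $s$. Lemmas 2, 3 and 4 give
$$\mathbb E\,\Delta_j(s(w_j))\le C\omega+e^{-cd}\qquad(t+K\le j\le t+2K).\tag{D.3}$$

**Step 3: contraction of the summaries.** Run two honest processes from $w$ and $w'$, with the same data and the same errors. At each of the times $t+K+id$, for $0\le i<K/d$, replace the matrix $W$ of the first process by
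$$W'(Q')^{-1/2}Q^{1/2}.$$
This moves it within its orbit. If both states are in $\mathcal N'$, it also ensures that $\|w-w'\|\le C|s-s'|_*$.

By symmetry, the summary of an honest run is a Markov chain. The replacements therefore do not change its law, and (D.3) still applies. By (D.1) and the triangle inequality,
$$D_0(w,w')\le\mathbb ED_{t+2K}(w_{t+2K},w'_{t+2K})+\frac Kd\big(C\omega+e^{-cd}\big).\tag{D.4}$$

Put $r=\|w-w'\|$. Between replacements, and while both processes are in $\mathcal N'$,
$$\mathbb E(r^+)^2\le(1+C/d)r^2,\qquad\mathbb E|s^+-s'^+|_*^2\le(1-c/d)|s-s'|_*^2+Cr^2/d^2 .$$
The first bound is Lemma 5(c). For the second, (A.1) and (A.2) show that the increment of $s-s'$ has $L^2$ norm at most $Cr/d$ and mean $(F(s)-F(s'))/d+O(r/d^2)$. The common error contributes only $O(\epsilon r)$. Then use (2.1).

So each period of $d$ steps multiplies $\mathbb E|s-s'|_*^2$, on the event of staying in $\mathcal N'$, by at most $e^{-c}+C/d$. For large $C_1$, the mean of $r^2$ on that event is at most $\sigma^4$ at time $t+2K$. Combining (D.2), (D.4) and Lemma 4 gives
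$$D_0(w,w')\le C\sigma+C/\sqrt{C_0}+e^{-cd}\le1/e$$
for large $C_0$. This holds for all $w,w'\in\mathcal N$.

**Step 4: iteration.** Cut the run into blocks of length $T_0$. In each block, couple the two endpoints maximally given the data, and keep the runs together once they meet. Each block uses fresh data. So two runs that begin a block in $\mathcal N$ fail to meet with conditional probability at most $1/e$. By Lemma 4, both runs begin every block in $\mathcal N$, except with probability $e^{-cd}$. The probability of never meeting is thus at most $e^{-\lfloor T/T_0\rfloor}+e^{-cd}$. ∎

### D.2 Proof of Corollary 1

Both the full sequence and the retained sequence are i.i.d. By Lemma 4, both runs are in $\mathcal N$ when their common final segment begins, except with probability $e^{-cd}$. Let $T$ be the length of that segment. If $\Lambda>0$, the first item follows from Theorem 4 and convexity of total variation.

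If $\Lambda<0$, give the two runs the same errors on the retained steps. Just after the deleted step, their difference $\delta$ has norm $O(d^{-1/2})$, except with probability $e^{-cd}$. Lemma 5(b), with $v=\delta$, gives $\mathbb E\mathcal V(\delta^+)\le(1-c/d)\mathcal V(\delta)$ as long as $\|\delta\|$ is below a small constant. By the supermartingale inequality, it exceeds that constant with probability at most $C/d$. Applying (D.2) at the last step bounds the expected distance by $C/d+Ce^{-cT/d}/\sigma\le C/d$.

For the second item, couple the original and retrained endpoints maximally, given the data. The forger draws the new endpoint from this coupling, given the original one. It then draws an honest log on the retained data conditioned on that endpoint. The result has the honest law, so it is $\epsilon$-valid except with probability $e^{-cd}$. ∎

## Appendix E. Proof of Proposition 1

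Assumption A1 is immediate for $\tau>0$.

**Assumption A2.** First take $\tau=0$. Substitute $Q=\eta q$ and divide the vector field by $\eta$. For $\theta$ near $\theta_0$, the gradient is smooth for $\|z\|\le c$ and bounded elsewhere. Write each expectation as an integral against the Gaussian density of $h$. The region $\|z\|>c$ then contributes $O(e^{-c/\eta})$, together with its derivatives in $(\theta,q)$.

By Stein's identity, as $\eta\to0$ the field converges in $\mathcal C^1$, locally on $\{q\succ0\}$, to
$$\dot\theta=-\nabla\mathcal R(\theta),\qquad\dot q=-A(\theta)q-qA(\theta)+B(\theta).$$
Here $A=\lambda_0I+\mathbb EH/\eta$ and $B=\mathbb Egg^\top/\eta^2$, both evaluated at $z=0$.

Near $\theta_0$ the output is linear in the preactivations. So $\nabla^2\mathcal R\succeq\lambda_0I$ and $A\succeq\lambda_0I$. The spanning condition gives $B\succ0$. The limit field therefore has a zero $(\theta_0,q_0)$ with $q_0=\int_0^\infty e^{-tA}Be^{-tA}dt\succ0$. Its Jacobian there is block triangular and stable. By the implicit function theorem, a stable zero persists for all small $\eta$.

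Fix such an $\eta$. As $\tau\to0$, the softplus gradients converge boundedly and almost everywhere to the ReLU gradient. Derivatives in $(\theta,Q)$ fall on the Gaussian density, so $F$ converges in $\mathcal C^1$ near this zero. The stable zero persists again, which proves A2.

**Assumption A3.** Suppose that $u^\top Hv=0$ almost surely. Since $Q^*\succ0$, for some label $y$ and all $h\in\mathbb R^m$,
$$\frac{(u\cdot\nabla\varphi)(v\cdot\nabla\varphi)}{1+e^{-y\varphi}}=y\sum_ju_jv_jc_j\rho_\tau''(h_j).$$
Send $h_i\to-\infty$ for $i\ne j$. Then divide by $\rho_\tau''(h_j)$ and send $h_j\to-\infty$. This gives $u_jv_j=0$ for every $j$, so the left side vanishes identically. The values of $\nabla\varphi$ fill an open set, and hence $u=0$ or $v=0$.

**The exponents.** Up to a matrix bounded uniformly in $\tau$, the Hessian $H$ is diagonal, with entries $-\eta yc_j\rho_\tau''(h_j)/(1+e^{y\varphi})$. The function $\rho_\tau''$ is a probability density of width $\tau$. Given $\xi$, the vector $h$ is Gaussian, and its covariance has a positive definite limit as $\tau\to0$.

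It follows that $\mathbb EH_{jj}^2\ge c/\tau$, while $\mathbb EH$ and all other second moments of the entries stay bounded. Thus $\Lambda\ge\langle E_{11},\mathcal LE_{11}\rangle\to\infty$. In $\langle X,\mathcal LX\rangle$, the unbounded moments multiply only the terms $X_{jj}^2$. These vanish for antisymmetric $X$, so $\Lambda_a$ stays bounded above. ∎
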